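# CONVEX MIXED-INTEGER CHANCE CONSTRAINED PROBLEMS: WHEN A PENALTY SOLUTION CAN BE VALIDATED ON ITS OWN SAMPLE

Claude

*Autonomous unpublished manuscript*

The reliability of a solution of a sampled penalty problem is usually checked on a second sample. We ask whether the first sample is enough. We consider a convex objective and convex penalized constraints on a compact convex set with $n$ integer and $d$ continuous variables, with a fixed penalty parameter and lexicographic tie-breaking. For one joint chance constraint, a sample of size of order
$$\frac{\varepsilon}{(\varepsilon-\gamma)^2}\Big((n+1)(n+d)\ln(n+2)+\ln\frac1\delta\Big)$$
suffices: with probability at most $\delta$, the solution violates at most a fraction $\gamma\le 1/2$ of the sample and yet has violation probability above $\varepsilon>\gamma$. The estimate holds for every distribution, needs no nondegeneracy, and involves neither Lipschitz constants nor the size of the feasible set. For $\gamma$ close to $\varepsilon$ it is optimal up to the factor $\ln(n+2)$. Several chance constraints can be validated one by one if they use independent samples. With a common sample this can fail in the plane, for every sample size.

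*Keywords:* chance constrained problems, penalty functions, sample approximation, solution validation, mixed-integer convex programming

*Classification:* 90C15, 90C11

## 1. INTRODUCTION

Decisions under uncertainty are often required to satisfy random constraints with a prescribed reliability. With several groups of constraints, this leads to the problem
$$\min\big\{f(x):\ x\in X,\ P\big(g_{ji}(x,\omega)\le0,\ i=1,\dots,k_j\big)\ge1-\varepsilon_j,\ j=1,\dots,m\big\}.\tag{1}$$
Branda [3] showed that, under suitable assumptions, (1) is asymptotically equivalent to a problem with expected penalties in the objective. His scheme has three steps: formulation, sample approximation, and validation of the solution on an independent sample. In this paper we ask whether the last step needs new data. Can we simply count the scenarios of the original sample which the penalty solution violates?

The estimates in [3, 21] apply to every point that is feasible for the sample. They depend on $|X|$, or on a diameter, a Lipschitz constant and a safety margin. Uniform estimates also hold for constraints of finite Vapnik–Chervonenkis dimension [25], but general convex constraints have infinite dimension already in the plane. Results on optimal values of sampled integer programs [10] do not concern reliability. The scenario approach avoids uniformity when the sampled constraints are either imposed or discarded [5, 7], and it extends to mixed-integer programs through the Helly number $2^n(d+1)$, see [6, 12]. It uses the fact that a few scenarios determine the solution. A penalty solution, however, can depend on all the scenarios it violates and on many which it satisfies.

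The closest work is the theory of constraint relaxation by Campi and Garatti. For continuous convex problems in which no point makes the constraint active with positive probability, the violation probability is close to the fraction of violated or active scenarios [8, 16]; see [23] for Conditional Value at Risk. Without this assumption, or with integer variables, upper bounds remain available [9, 17]. They use the size of a subsample which contains the violated scenarios and reproduces the solution. Sharp bounds in terms of a similar count are given in [4], and several constraints with separate samples are treated in [18, 24].

That count can be much larger than the number of violations. Take $X=\{0,1\}$, $\omega$ uniform on $(0,1)$, $N>2$, and minimize $x+\frac NS\sum_{s=1}^S[\omega^s-x]^+$. With probability tending to one, the solution is $x=1$, which never violates the constraint. Yet more than $S/N$ of the summands are needed to reproduce it, so these certificates stay above $1/N$ however large the sample is.

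We will show that in convex mixed-integer problems the violated scenarios alone determine the reliability. For fixed dimension, the required sample size has the same order as that of an independent validation sample, with no additional logarithm of the accuracy. To our knowledge, this is new also for degenerate continuous problems.

Section 2 contains the main theorem and reduces it to a statement about a finite sample, which is proved in section 3. Section 4 gives a lower bound, a counterexample for a common sample, and an application to Value at Risk. Section 5 concludes.

## 2. SAMPLED PENALTY REFORMULATION

As in [3], let $\vartheta_j:\mathbb R^{k_j}\to\mathbb R_+$ be nondecreasing and vanish exactly on $\mathbb R^{k_j}_-$, and put
$$p_j(x,\omega)=\vartheta_j\big(g_{j1}(x,\omega),\dots,g_{jk_j}(x,\omega)\big),\qquad q_j(x)=P\big(p_j(x,\omega)>0\big).$$
The constraints of (1) read $q_j(x)\le\varepsilon_j$. If the functions $g_{ji}(\cdot,\omega)$ are convex, then so is $p_j(\cdot,\omega)$ for the penalties $\vartheta^{1,o}(u)=\sum_i([u_i]^+)^o$ with $o\ge1$ and $\vartheta^2(u)=\max_i[u_i]^+$.

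Given scenarios $\omega^{js}$, $s=1,\dots,S_j$, for the $j$th constraint, the sampled penalty problem is
$$\min_{x\in X}\ f(x)+\sum_{j=1}^m\frac{N_j}{S_j}\sum_{s=1}^{S_j}p_j(x,\omega^{js}).\tag{2}$$
Let $\hat q_j(x)$ be the fraction of the indices $s$ with $p_j(x,\omega^{js})>0$. The lexicographically smallest minimizer of a function on a set will be called its *first minimizer*. We write
$$\mathcal L=\mathbb Z^n\times\mathbb R^d,\qquad D=n+d\ge1,\qquad \kappa=(n+1)D,\qquad\bar\kappa=\kappa\ln(n+2).$$

**Theorem 2.1.** There is a universal constant $C$ with the following property. Assume:

(i) $X=K\cap\mathcal L$ is nonempty, where $K\subset\mathbb R^D$ is compact and convex;

(ii) $f$ and all $p_j(\cdot,\omega)\ge0$ are finite convex functions on $\mathbb R^D$, and $p_j$ is measurable in $\omega$;

(iii) all the scenarios $\omega^{js}$ are independent copies of $\omega$, and the parameters $N_j>0$ are fixed before sampling;

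(iv) $\hat x$ is the first minimizer in (2).

Let $\delta\in(0,1)$, $0\le\gamma_j\le1/2$, $\gamma_j<\varepsilon_j<1$, and
$$S_j\ \ge\ C\,\frac{\varepsilon_j}{(\varepsilon_j-\gamma_j)^2}\Big(\bar\kappa+\ln\frac m\delta\Big),\qquad j=1,\dots,m.\tag{3}$$
Then, with probability at least $1-\delta$, every $j$ with $\hat q_j(\hat x)\le\gamma_j$ satisfies
$$|q_j(\hat x)-\hat q_j(\hat x)|\le\varepsilon_j-\gamma_j,$$
and hence $q_j(\hat x)\le\varepsilon_j$.

The theorem rests on a statement about finitely many functions. Let $X$ and $f$ be as above, let $M$ be even, and let $\ell_1,\dots,\ell_M$ be finite nonnegative convex functions on $\mathbb R^D$. For $\sigma,A\subseteq[M]=\{1,\dots,M\}$, denote by $z(\sigma)$ the first minimizer on $X$ of $F_\sigma=f+\sum_{s\in\sigma}\ell_s$, and put
$$V(x)=\{s:\ell_s(x)>0\},\qquad \Delta_\sigma(A)=|A\cap\sigma|-|A\setminus\sigma|.$$

**Proposition 2.2.** There is a universal constant $C_0\ge1$ such that, if $\sigma$ is a uniformly random subset of $[M]$ of size $M/2$ and $V=V(z(\sigma))$, then for $0<v\le3M/4$ and $\tau\ge0$,
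$$P\Big(|V|\le v,\ |\Delta_\sigma(V)|>C_0\sqrt{v(\bar\kappa+\tau)}\Big)\le e^{-\tau}.\tag{4}$$

Proof of Theorem 2.1. Fix $j$ and condition on the samples of the other constraints, whose penalties become a part of $f$. We drop the index $j$, write $q=q(\hat x)$ and $\hat q=\hat q(\hat x)$, and put
$$t=\varepsilon-\gamma,\qquad \xi=St^2/\varepsilon,\qquad\tau=2+\ln(m/\delta).$$
Since $\bar\kappa\ge\ln2$, condition (3) with $C$ large enough gives $\xi\ge8C_0^2(\bar\kappa+\tau)$. It suffices to show that the event $B=\{\hat q\le\gamma,\ |q-\hat q|>t\}$ has probability at most $\delta/m$.

Draw $S$ further independent scenarios and let $q'$ be the fraction of them violated by $\hat x$. On $B$, the number $a=|q-\hat q|$ satisfies $q\le\gamma+a\le a\varepsilon/t$. By Chebyshev's inequality, the conditional probability of $|q'-q|>a/2$ is at most $4q/(Sa^2)\le4/\xi\le1/2$. Hence
$$P(B)\le2P\big(\hat q\le\gamma,\ |q'-\hat q|>t/2\big).$$

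Let $M=2S$, and let $\ell_s=(N/S)\,p(\cdot,\omega^s)$ run through both samples. By exchangeability, we may condition on these functions and regard the original sample as a uniformly random half $\sigma$. Then $|V|=S(\hat q+q')$ and $|\Delta_\sigma(V)|=S|q'-\hat q|$.

Suppose that $\hat q\le\gamma$ and $2^{i-1}t<|q'-\hat q|\le2^it$ for some integer $i\ge0$. Since $\gamma\le1/2$,
$$|V|\le v_i:=\min\{2^{i+1}S\varepsilon,\ 3M/4\},\qquad \frac{\Delta_\sigma(V)^2}{v_i}>2^{i-3}\xi\ge C_0^2(\bar\kappa+2^i\tau).$$
Proposition 2.2 gives $P(B)\le2\sum_{i\ge0}e^{-2^i\tau}\le4e^{-\tau}\le\delta/m$. □

**Remark 2.3.** The penalty parameters do not enter (3). If $R$ choices of them are fixed in advance and one is selected after looking at the results, it suffices to replace $\delta$ by $\delta/R$.

## 3. RANDOM HALVES OF A FINITE SAMPLE

In this section we prove Proposition 2.2. We construct a test of the claim that a given point $y$ is the solution. The test imposes a random part of the constraints satisfied by $y$ as hard constraints. If this part is small, few points pass. If it is large, the test reads little of $\sigma$ outside $V(y)$. Chaining over its size combines the two properties.

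The recursion over lattice hyperplanes is that of Lenstra [20], and the use of residue classes goes back to Doignon [14]. We approximate a convex body by successive linear optimizations as Betke and Henk do [2]. We also use the sampling arguments of Clarkson and Shor [11] and of Gärtner and Welzl [19], and partitions into subcubes in the manner of O'Donnell and Servedio [22].

Besides Helly's theorem, we need the flatness theorem [1, Section VII.8]: *if a convex body in an $i$-dimensional space misses a translate of a full-rank lattice $\Lambda$, then some nonzero linear functional, integer-valued on $\Lambda$, varies over the body by at most $i^{5/2}$.*

### 3.1. Regularization

For a convex function $\phi$, order the points $x$ lexicographically by $(\phi(x),x_1,\dots,x_D)$. The points preceding $x$ form a convex set, and if $x'$ precedes $x$, then so does the whole segment $[x',x)$. We will use two facts.

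**(A)** A point of a convex set which is the first minimizer in one of its relative neighbourhoods is the first minimizer on the whole set.

**(B)** If finitely many convex sets in $\mathbb R^D$ have a nonempty intersection which misses a convex set $T$, then the intersection of at most $D$ of them misses $T$. This is Helly's theorem. Apply it to a convex program with finitely many constraints, taking for $T$ the points of the domain which precede the first minimizer. We obtain a *basis* of at most $D$ constraints, and deleting constraints outside the basis does not change the first minimizer.

Let $\mathcal Y=\{z(\sigma):\sigma\subseteq[M]\}$. We first arrange that each $z(\sigma)$ is the only minimizer. Replace $K$ by $\operatorname{conv}\mathcal Y$, and replace each function $\phi\in\{f,\ell_1,\dots,\ell_M\}$ by
$$x\mapsto\min\Big\{\sum_{y\in\mathcal Y}\mu_y\phi(y):\ \mu\ge0,\ \sum_y\mu_y=1,\ \sum_y\mu_yy=x\Big\},$$
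extended to $\mathbb R^D$ as a maximum of finitely many affine functions. The new function is at least $\phi$ on $\operatorname{conv}\mathcal Y$ and equals $\phi$ on $\mathcal Y$. Therefore the points $z(\sigma)$ and the sets $V(y)$, $y\in\mathcal Y$, are unchanged.

Now $X$ is a finite union of polytopes on which all the functions are affine. Add $\sum_i\theta^ix_i$ to $f$. For small $\theta>0$, the new objectives order the vertices of these polytopes strictly in the old lexicographic order. So $z(\sigma)$ becomes the unique minimizer of $F_\sigma$ on $X$.

Fix $r\in(0,1)$ such that distinct points of $\mathcal Y$ are at distance at least $2r$. For $\eta>0$, let $K_\eta$ be the closed $\eta$-neighbourhood of $K$, and put
$$Z_s=\{x:\ell_s(x)\le\eta\},\qquad G_\sigma=f+\sum_{s\in\sigma}[\ell_s-2\eta]^+.$$
Note that the $s$th penalty in $G_\sigma$ vanishes in a neighbourhood of each point of $Z_s$. We fix $\eta$ so small that, for all $\sigma$,
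$$x\in K_\eta\cap\mathcal L,\quad G_\sigma(x)\le G_\sigma(z(\sigma))+\eta\quad\Longrightarrow\quad\|x-z(\sigma)\|<r.\tag{5}$$
This is possible, since otherwise a limit point for $\eta\to0$ would be a second minimizer of some $F_\sigma$.

### 3.2. A local test of optimality

Let $y\in\mathcal Y$ and $\sigma,U\subseteq[M]$. Define
$$Q^0=\{x\in K_\eta:G_\sigma(x)\le G_\sigma(y)+\eta\},\qquad Q=Q^0\cap\bigcap_{s\in U\setminus V(y)}Z_s.$$
The set $Q$ is compact and convex, and $y$ is its interior point. Let $\pi$ be the projection onto the first $n$ coordinates. The test constructs rational subspaces $\mathbb R^n=E_n\supset\dots\supset E_0=\{0\}$ with $\dim E_i=i$. We write
$$H_i=\{x:\pi(x-y)\in E_i\},\qquad A_i=\{\pi(x-y):x\in Q\cap H_i\}.$$
The points computed by the test are called *probes*. All choices below are made by fixed rules which depend only on $y$ and on the previous probes. For $i=n,\dots,1$, perform two steps.

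1. For $l=1,\dots,i$, choose a nonzero linear functional $\phi_l$ on $E_i$ vanishing at $a_1,\dots,a_{l-1}$. Compute two probes, the first minimizers of $\pm\phi_l(\pi(x-y))$ on $Q\cap H_i$. One of them gives a point $a_l\in A_i$ which maximizes $|\phi_l|$ on $A_i$.

2. Choose a nonzero linear functional $c_i$ on $E_i$, integer-valued on $E_i\cap\mathbb Z^n$, such that $|c_i(a_l)|\le2n^{5/2}$ for all $l$. If there is none, stop and reject $y$. Otherwise put $E_{i-1}=\ker c_i$.

The last probe $x^0$ is the first minimizer of $G_\sigma$ on $Q\cap H_0$. The point $y$ *passes* if this probe is reached and $\|x^0-y\|<r$. Whatever the outcome, put
$$W(y,U,\sigma)=V(y)\cup\{s:\text{some probe lies outside }Z_s\}.$$

Since $A_i$ is a neighbourhood of $0$ in $E_i$, we have $\phi_l(a_l)\ne0$, so $a_1,\dots,a_i$ is a basis of $E_i$. Applying $\phi_l$ to a point $\sum_l\lambda_la_l\in A_i$ gives $|\lambda_l|\le1+\sum_{l'>l}|\lambda_{l'}|$, and hence $\sum_l|\lambda_l|<2^i$. Thus, whenever $c_i$ exists,
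$$|c_i|<b:=2^{n+1}n^3+1\quad\text{on }A_i.\tag{6}$$

**Lemma 3.1.** The test has the following properties.

(a) The point $z(\sigma)$ passes for every $U$.

(b) If $\sigma'$ agrees with $\sigma$ on $W(y,U,\sigma)$, then the test has the same probes, the same set $W$ and the same outcome for $\sigma'$.

(c) If $y,\sigma$ are fixed and $U$ contains each index independently with probability $h\in(0,1]$, then
$$\mathbb E|W(y,U,\sigma)\setminus V(y)|\le(n+1)\kappa/h.$$
For $U=[M]$ we have $W=V(y)$.

(d) For fixed $\sigma,U$ and $u>0$, the number of passing points $y$ with $|U\cap V(y)|\le u$ is at most
$$b^n\Big(e\big(1+\frac u{2\kappa}\big)\Big)^{2\kappa}.$$

Proof. (a) Let $y=z(\sigma)$. By (5), the set $A_i$ contains no nonzero point of $\Lambda=E_i\cap\mathbb Z^n$, so it misses a translate of $2\Lambda$. The flatness theorem gives a nonzero functional, integer-valued on $\Lambda$, which varies over $A_i$ by at most $2i^{5/2}$. Since $0\in A_i$, step 2 succeeds. Finally $x^0\in\mathcal L$, and (5) gives $\|x^0-y\|<r$.

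(b) The functions $G_\sigma$ and $G_{\sigma'}$ coincide at $y$ and in a neighbourhood of every probe of $\sigma$. Hence the two sets $Q$ also coincide near these probes. By (A) and induction, each of them is the corresponding probe for $\sigma'$.

(c) Write $W(U)$ for $W(y,U,\sigma)$ and let $s\notin V(y)$. If $s\in U$, then all probes lie in $Z_s$, so $s\notin W(U)$. This proves the last assertion and shows that
$$P\big(s\in W(U)\big)=(1-h)P\big(s\in W(U\setminus\{s\})\big)\le\frac1hP\big(s\in U,\ s\in W(U\setminus\{s\})\big).$$
On the last event, the runs with $U$ and $U\setminus\{s\}$ have different probes. The first probe at which they differ is defined by two programs which differ only in the constraint $Z_s$. So $s$ belongs to the basis of this probe in the run with $U$. That run has at most $n^2+n+1$ probes. By (B), at most $(n^2+n+1)D\le(n+1)\kappa$ indices $s$ have this property, and it remains to sum over $s$.

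(d) Let $y$ pass. By (6), the set $\bigcap_{s\in U\setminus V(y)}Z_s$, which contains $y$, misses each of the $2n$ convex sets
$$Q^0\cap H_i\cap\{x:\pm c_i(\pi(x-y))\ge b\}.$$
By (B), at most $D$ constraints suffice for each of them. Together with a basis of $x^0$, they form a set $B_y\subseteq U\setminus V(y)$ with $|B_y|\le(2n+1)D\le2\kappa$.

Split $\mathcal L$ into its $b^n$ residue classes modulo $b\mathbb Z^n\times\mathbb R^d$. For a class $\Gamma$ and $R\subseteq U$, let $x(\Gamma,R)$ be the first minimizer of $G_\sigma$ on $K_\eta\cap\Gamma\cap\bigcap_{s\in R}Z_s$, if this set is nonempty. We claim that
$$y\in\Gamma,\quad B_y\subseteq R\subseteq U\setminus V(y)\quad\Longrightarrow\quad x(\Gamma,R)=x^0.\tag{7}$$
Indeed, $x^0$ is feasible, so $x=x(\Gamma,R)$ lies in $Q^0$. If $x\in H_i$, then $c_i(\pi(x-y))$ is a multiple of $b$, and by the choice of $B_y$ its absolute value is below $b$. Hence $x\in H_{i-1}$. It follows that $x\in H_0$, and $x=x^0$ because $R$ contains the basis of $x^0$.

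Now let $R$ contain each element of $U$ independently with probability $\alpha=2\kappa/(2\kappa+u)$. By (7), each point $y$ counted in (d) is at distance less than $r$ from some $x(\Gamma,R)$ with probability at least $\alpha^{2\kappa}(1-\alpha)^u\ge(\alpha/e)^{2\kappa}$. For any $R$, at most $b^n$ points of $\mathcal Y$ have this property. Taking expectations gives (d). □

### 3.3. Chaining

Call a map $\sigma\mapsto W(\sigma)\subseteq[M]$ a *stopping set* if $W(\sigma')=W(\sigma)$ whenever $\sigma'$ agrees with $\sigma$ on $W(\sigma)$. It partitions the subsets of $[M]$ into *cells*, in which the coordinates in $W$ are fixed and the others are free. A union of stopping sets is a stopping set.

Let $P_\lambda$ be the distribution under which $\sigma$ contains each index independently with probability $e^\lambda/(2\cosh\lambda)$. For every union $\mathcal A$ of cells,
$$\mathbb E_0\Big[I_{\mathcal A}\,\frac{e^{\lambda\Delta_\sigma(W)}}{(\cosh\lambda)^{|W|}}\Big]=P_\lambda(\mathcal A),\tag{8}$$
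because on each cell the fraction is the ratio of its probabilities under $P_\lambda$ and $P_0$.

Proof of Proposition 2.2. Put
$$h_k=\min\{1,\ 96\cdot4^k(n+1)\kappa/v\},\qquad u_k=768\cdot8^k(n+1)\kappa,$$
for $k=0,\dots,\bar k$, where $\bar k$ is the first index with $h_{\bar k}=1$. Independently of $\sigma$, let $U_k$ contain each index independently with probability $h_k$, and write $W_k=W(y,U_k,\sigma)$.

Call $y$ *$k$-admissible* if it passes the test with $U_k$ and $|U_k\cap V(y)|\le u_k$. Since $n\ln b=O(n^2)$, Lemma 3.1(d) shows that for every $\sigma\subseteq[M]$ there are at most
$$L_k=\exp\big(C_1(k+1)\bar\kappa\big)$$
such points, with a universal constant $C_1$. Define
$$m_k=2^{1-k}v,\qquad t_k=\sqrt{2m_k(\ln L_k+\tau+k+4)}.$$
Then $\sum_{k\ge0}t_k\le C_0\sqrt{v(\bar\kappa+\tau)}$ for a universal constant $C_0\ge1$.

For $y\in\mathcal Y$ with $|V(y)|\le v$, let $\mathcal B_y$ be the family of all $\sigma\subseteq[M]$ such that $|\Delta_\sigma(V(y))|>\sum_kt_k$ and, for every $k$, the point $y$ is $k$-admissible and
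$$|W_k\setminus V(y)|\le2^{-k}v/12.\tag{9}$$
Fix $\sigma$ in the event in (4) and let $y=z(\sigma)$. This point passes all the tests. By Markov's inequality and Lemma 3.1(c), each of the conditions (9) and $|U_k\cap V(y)|\le u_k$ fails with probability at most $2^{-k-3}$. So $\sigma\in\mathcal B_y$ with probability at least $1/2$ over the sets $U_k$. It therefore suffices to prove, for fixed $U_0,\dots,U_{\bar k}$, that
$$2\sum_yP(\mathcal B_y)\le e^{-\tau}.\tag{10}$$

For fixed $y$, the sets $\overline W_k=\bigcup_{i\ge k}W_i$ are stopping sets by Lemma 3.1(b), and $\overline W_{\bar k}=V(y)$. The family $\mathcal B_y$ is a union of cells of $\overline W_0$. On each of them, (9) gives $|\overline W_0|\le7v/6\le7M/8$, so the cell has $M'\ge M/8$ free coordinates. The ratio of its probabilities under $P$ and $P_0$ is at most
$$\frac{\max_i\binom{M'}i2^{-M'}}{\binom M{M/2}2^{-M}}\le\frac{1/\sqrt{M'}}{1/\sqrt{2M}}\le4.$$
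Hence $P(\mathcal B_y)\le4P_0(\mathcal B_y)$.

Put $T_0=\overline W_0$ and $T_k=\overline W_{k-1}\setminus\overline W_k$ for $1\le k\le\bar k$. Then
$$\Delta_\sigma(V(y))=\Delta_\sigma(T_0)-\sum_{k=1}^{\bar k}\Delta_\sigma(T_k).$$
On $\mathcal B_y$ we thus have $|\Delta_\sigma(T_k)|>t_k$ for some $k$, and by (9) we have $|T_k|\le m_k$ for all $k$.

Let $\mathcal A_{yk}$ be the event that $y$ is $k$-admissible. We claim that, for every real $\lambda$,
$$\sum_y\mathbb E_0\Big[I_{\mathcal A_{yk}}\frac{e^{\lambda\Delta_\sigma(T_k)}}{(\cosh\lambda)^{|T_k|}}\Big]\le L_k.\tag{11}$$
For $k=0$, the sum equals $\sum_yP_\lambda(\mathcal A_{y0})\le L_0$ by (8). For $k\ge1$, condition on a cell of $\overline W_k$. It decides $\mathcal A_{yk}$, and within it $T_k$ is a stopping set of the free coordinates. By (8), the fraction has conditional expectation one. So the sum equals $\sum_yP_0(\mathcal A_{yk})\le L_k$.

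Using (11) with $\lambda=\pm t_k/m_k$ and $\cosh\lambda\le e^{\lambda^2/2}$, we obtain
$$\sum_yP_0\big(\mathcal A_{yk},\ |T_k|\le m_k,\ |\Delta_\sigma(T_k)|>t_k\big)\le2L_ke^{-t_k^2/(2m_k)}=2e^{-\tau-k-4}.$$
The left side of (10) is therefore at most $16\sum_{k\ge0}e^{-\tau-k-4}<e^{-\tau}$. □

## 4. SAMPLE SIZES, COMMON SAMPLES AND MIXED-INTEGER VAR PROBLEMS

### 4.1. Lower bound for the sample size

The product $\kappa=(n+1)(n+d)$ in (3) cannot be replaced by the number of variables. We embed of order $\kappa$ majority votes into one problem. The probabilistic part is the usual one from learning theory, cf. [13].

**Theorem 4.1.** Let $0<\gamma<\varepsilon<1/2$, $N>0$ and
$$\frac\kappa\varepsilon\le S<\frac{\kappa\,\varepsilon}{256(\varepsilon-\gamma)^2}.$$
There is a problem satisfying (i) and (ii), with one joint chance constraint given by affine functions and with the penalty $\vartheta^2$, such that (2) always has a unique solution $\hat x$ and
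$$P\big(\hat q(\hat x)\le\gamma,\ q(\hat x)>\varepsilon\big)\ge1/65.$$

Proof. Put $J=\lfloor n/4\rfloor$, $w=D-2J$ and $T=(J+1)w$, so that $\kappa/8\le T\le\kappa$. Split $u\in\{0,1\}^T$ into blocks $u^0,\dots,u^J\in\{0,1\}^w$, and let $\langle u^l\rangle$ be the integer with binary digits $u^l$. With $H=1+4^{w+1}(S+w)$, define
$$z_u=\Big(\langle u^0\rangle,\langle u^0\rangle^2,\dots,\langle u^{J-1}\rangle,\langle u^{J-1}\rangle^2,\ \sum_{l=0}^JH^{J-l}u^l\Big)\in\mathbb Z^D,$$
and let $K$ be the convex hull of these points. The first $2J$ coordinates are among the integer variables.

A *representation* of $x\in K$ is a distribution $\mu$ of $u$ with $\mathbb E_\mu z_u=x$. The point $z_u$ has only the trivial representation. Indeed, its first $2J$ coordinates force $\langle u^l\rangle$ to have variance zero for $l<J$, and the remaining ones then fix $u^J$. For $\alpha\in\{0,1\}$, let $\phi_{li\alpha}(x)$ be the minimum of $\mu(u^l_i\ne\alpha)$ over all representations of $x$. On $K$, this function is a maximum of finitely many affine functions.

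Choose $a\in(\varepsilon,1/2)$ with $a-\gamma<\frac1{16}\sqrt{\kappa\varepsilon/S}$, and put $\beta_l=(4^{w+2}S)^{-l}$. Each of the $2T$ outcomes $(l,i,\alpha)$ has probability $a/T$ and penalty $\beta_l\phi_{li\alpha}$. One further outcome has the remaining probability and zero penalty. Let $f=\frac N{2S}\sum_{l,i}\beta_l\phi_{li0}$. If $\xi_{li\alpha}$ are the sample counts, then the objective of (2) equals $\frac NS\sum_l\beta_lF_l$, where
$$F_l=\sum_i\Big[\big(\xi_{li0}+\tfrac12\big)\phi_{li0}+\xi_{li1}\phi_{li1}\Big].$$
Let $\bar u^l_i=1$ if $\xi_{li1}>\xi_{li0}$ and $\bar u^l_i=0$ otherwise. We show that $z_{\bar u}$ is the unique solution.

Take $x\in X$, $x\ne z_{\bar u}$, with a representation $\mu$. For $l<J$, the number $\mathbb E_\mu(\langle u^l\rangle-\langle\bar u^l\rangle)^2$ is an integer determined by $x$. Let $l$ be the first index for which it is positive, and let $l=J$ if there is none. All representations of $x$ agree with $\bar u$ in the earlier blocks, so $F_{l'}(x)=F_{l'}(z_{\bar u})$ for $l'<l$. The last $w$ coordinates show that $\mathbb E_\mu u_i^l$ varies among the representations by at most $1/(H-1)$, and does not vary if $l=J$. Consequently,
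$$F_l(x)\ge F_l(z_{\bar u})+\tfrac12\,\mu(u^l\ne\bar u^l)-\frac{S+w}{H-1}\,I_{(l<J)}.$$
If $l=J$, then $\mu(u^J\ne\bar u^J)>0$, so $x$ is strictly worse. If $l<J$, then $\mu(u^l\ne\bar u^l)\ge4^{-w}$, and block $l$ increases the weighted sum by at least $\beta_l4^{-w-1}$. The later blocks decrease it by at most $\sum_{l'>l}\beta_{l'}F_{l'}(z_{\bar u})\le\beta_{l+1}S=\beta_l4^{-w-2}$. Thus $\hat x=z_{\bar u}$.

It follows that $q(\hat x)=a>\varepsilon$ and
$$Z:=S\hat q(\hat x)=\sum_{l,i}\min\{\xi_{li0},\xi_{li1}\}.$$
The difference $Y=\xi_{li0}-\xi_{li1}$ satisfies $\mathbb EY^2=s^2:=2Sa/T\ge1$ and $\mathbb EY^4\le s^2+3s^4\le4s^4$. Hölder's inequality gives $\mathbb E|Y|\ge s/2$. Hence
$$\mathbb EZ=Sa-\tfrac T2\,\mathbb E|Y|\le Sa-2\lambda,\qquad\lambda:=\tfrac18\sqrt{2SaT}.$$
Deleting a scenario changes $Z$ by at most one, and only if it is one of the outcomes $(l,i,\alpha)$. By the Efron–Stein inequality, $\operatorname{var}Z\le2Sa$. Cantelli's inequality now gives
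$$P(Z\le Sa-\lambda)\ge\frac{\lambda^2}{\lambda^2+2Sa}=\frac T{T+64}\ge\frac1{65}.$$
Since $\lambda/S\ge\frac1{16}\sqrt{\kappa\varepsilon/S}>a-\gamma$, this event implies $\hat q(\hat x)\le\gamma$. □

For $\varepsilon<1/2$ and $31\varepsilon/32\le\gamma<\varepsilon$, the theorem applies to a sample size of order $\kappa\varepsilon/(\varepsilon-\gamma)^2$. In this range, the first term of (3) is optimal up to the factor $\ln(n+2)$. The term with $\ln(1/\delta)$ is needed even when $X$ is a single point, because $S\hat q$ is then binomial.

### 4.2. Several chance constraints with a common sample

Suppose now that all constraints use the same scenarios $\omega^1,\dots,\omega^S$, as in the sample approximations of [3]. Theorem 2.1, applied to the single function $\sum_jN_jp_j$, validates the probability that at least one constraint is violated. This is an upper bound for each $q_j(\hat x)$. It can be nearly attained by a constraint which holds on the whole sample.

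The example stores the sample in the solution. A related use of exponentially many sample-dependent minimizers appears in [15].

**Proposition 4.2.** Let $S\ge1$, $N_1,N_2>0$ and $0<\varepsilon<a\le1$. There is a problem satisfying (i) and (ii), with $n=0$, $d=2$, $m=2$ and the penalty $\vartheta^{1,1}$, such that for every common sample of size $S$ the solution is unique, violates at least one constraint with probability $a$, and satisfies
$$\hat q_1(\hat x)=0,\qquad q_1(\hat x)>\varepsilon.$$

Proof. Choose an integer $R$ with $a(1-S/R)>\varepsilon$. Let $\omega=0$ with probability $1-a$, and $\omega=i$ with probability $a/R$ for $i=1,\dots,R$. Put $\alpha_0=0$ and $\alpha_i=(S+1)^{-i}$. The digits of $t=\sum_s\alpha_{\omega^s}\in[0,1)$ in base $S+1$ are the multiplicities of $1,\dots,R$ in the sample. Let $Y_i$ be the convex hull of the finitely many points $(t,t^2)$ obtained from samples containing $i$. Define
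$$X=\{x:x_1^2\le x_2\le1\},\qquad f(x)=N_2x_2/S,$$
$$g_1(x,i)=\operatorname{dist}(x,Y_i),\qquad g_2(x,i)=3-2\alpha_ix_1,\qquad i\ge1,$$
and $g_1(x,0)=g_2(x,0)=-1$. Every $i\ge1$ violates the second constraint on all of $X$.

Without the first penalty, the objective is $(N_2/S)(x_2-2tx_1)$ plus a constant, and its unique minimizer is $(t,t^2)$. The first penalty vanishes at this point, so $\hat x=(t,t^2)$ and $\hat q_1(\hat x)=0$. A point of a parabola is not a convex combination of its other points. Hence $\hat x\notin Y_i$ for every $i$ absent from the sample, and $q_1(\hat x)\ge a(1-S/R)$. □

Splitting the available scenarios among the constraints removes this difficulty.

### 4.3. Value at Risk with a convex loss

The portfolio problem in [3] minimizes Value at Risk of a linear loss over integer allocations. Let the loss $L(x,\omega)$ now be any finite convex function of $x$, measurable in $\omega$, with values on $X$ in a compact interval $I$. The sampled penalty problem is
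$$\min_{(x,r)\in X\times I}\ r+\frac NS\sum_{s=1}^S[L(x,\omega^s)-r]^+.\tag{12}$$
Here the reliability can be guaranteed before the problem is solved.

**Corollary 4.3.** Let $X$ satisfy (i), let $N\ge2$, $1/N<\varepsilon<1$ and $\delta\in(0,1)$. If the scenarios are independent and
$$S\ge C\,\frac{\varepsilon}{(\varepsilon-1/N)^2}\Big((n+1)(n+d+1)\ln(n+2)+\ln\frac1\delta\Big),$$
then, with probability at least $1-\delta$, the first minimizer $(\hat x,\hat r)$ of (12) satisfies $P(L(\hat x,\omega)\le\hat r)\ge1-\varepsilon$.

Proof. If more than $S/N$ sampled losses exceeded $\hat r$, a small increase of $r$ would be feasible and would decrease the objective. So $\hat q\le1/N$ for every sample. Apply Theorem 2.1 with $\gamma=1/N$ and $d+1$ continuous variables. □

## 5. CONCLUSION

For convex mixed-integer problems on a compact set, with fixed convex penalties and lexicographic tie-breaking, the fraction of violated scenarios estimates the violation probability of the penalty solution whenever this fraction is at most one half. The scenarios which merely hold the solution in place need not be counted. With several chance constraints this holds for each of them if their samples are independent, and it can fail if they share one sample.

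For $\gamma$ close to $\varepsilon$, the upper and lower bounds on the sample size differ by the factor $\ln(n+2)$, and we do not know whether it is needed. We have not optimized the constant $C$, so (3) gives the order of the sample size rather than a value for numerical use.
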